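# The Effect of Event Order on the Variance of Episode Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a memoryless source, the probability that a window contains a serial episode does not depend on the order of the episode's events. We ask how much the order affects the *variance* of the window frequency, and with it the significance threshold. Our measure is the factor $\kappa$ by which the overlap of sliding windows inflates the long-run variance, pooled over all window sizes. For a fixed memoryless source and an episode of length $m$, we prove that the minimum of $\kappa$ over all orderings is $\Theta(\sqrt m+m\chi^2)$. Here $\chi$ measures how far the event counts are from being proportional to the *squares* of the event probabilities. The lower bound comes from an exact telescoping identity, and the upper bound from shuffling runs of length about $\sqrt m$. In contrast, if the proportions of the events converge to positive limits, then almost all orderings have $\kappa=\Theta(m)$, and we determine the constant.

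## 1 Introduction

A monitoring system reports an episode when its frequency in an event sequence exceeds the expected frequency by several standard deviations. For a memoryless source the expected frequency is the same for all permutations of a serial episode. The standard deviation need not be. This raises a question: *given the events of an episode, how small can the variance be made by reordering them, and how large is it for a typical ordering?*

In [10] Mannila et al. defined the frequency of an episode through $\Omega^\exists(n,w)$, the number of windows, among $n$ consecutive windows of length $w$, that contain it as a subsequence. In [7] Gwadera et al. computed the probability $P^\exists(w)$ that one window contains a serial episode, and proved that $\Omega^\exists(n,w)$ is asymptotically normal. In [2] Atallah et al. extended this to sets of episodes, including the set of all permutations of one episode. Their exact variance formula enumerates the overlaps of two windows. Their experimental thresholds use instead a bound whose limiting form is
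$$\sigma^2(w):=\lim_{n\to\infty}\frac{\mathbf{Var}[\Omega^\exists(n,w)]}{n}\le(2w-1)P^\exists(w)(1-P^\exists(w)).\tag{1}$$
This bound gives every ordering the same threshold.

In [12] Tatti showed how to compute moments of minimal-window statistics for a given episode, and in [1] Alhakim decomposed the variance of a general sliding-window statistic. The work closest to ours is by Janson and Szpankowski [9], who count all occurrences of a long pattern in a text, without windows. They bound the variance of the first Hoeffding projection of that count. For an unbiased binary source it has the smallest order for the alternating pattern, and in general it has the largest order unless the symbol counts are nearly proportional to the source probabilities. Window counts behave differently on both points. We know of no earlier determination of the order of their variance for general long episodes.

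We compare orderings of an episode $S$ through
$$V=\sum_w\sigma^2(w),\qquad D=\sum_wP^\exists(w)(1-P^\exists(w)),\qquad \kappa(S)=V/D .$$
Asymptotically, $V/n$ is the expected squared distance between the curves $w\mapsto\Omega^\exists(n,w)/n$ and $w\mapsto P^\exists(w)$ that are compared in [2]. Independent windows would give $D/n$, which does not depend on the ordering.

Let symbol $a$ have probability $p_a$ and occur $m_a$ times in $S$, and let $m=\sum_am_a$. Put
$$\mu=\sum_a\frac{m_a}{p_a},\qquad \nu_a=\frac{m_a}{p_a\mu},\qquad \chi^2=\sum_a\frac{(\nu_a-p_a)^2}{p_a}.$$
Thus $\chi=0$ exactly when $m_a$ is proportional to $p_a^2$. For a fixed memoryless source we prove the following.

1. Every ordering with $r$ maximal runs of equal symbols has $\kappa\ge c(\sqrt m+m\chi^2+m/r+r^2/m)$.
2. Some ordering has $\kappa\le C(\sqrt m+m\chi^2)$.
3. If the ratios $m_a/m$ have positive limits, then for almost all orderings $\kappa/\mu$ is close to a positive constant, which we compute.

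Hence an episode has an ordering with $\kappa=O(\sqrt m)$ if and only if $\chi=O(m^{-1/4})$. Sorted and alternating orderings never achieve this, since they have too few and too many runs respectively.

Section 2 contains the proofs, and Section 3 works out examples.

## 2 Main Results

Let $T=(T[t])_{t\in\mathbb Z}$ consist of independent symbols from an alphabet $\mathcal A$ of size $q\ge2$, with probabilities $p_a>0$. Let $S=S[1]\ldots S[m]$.

**Notation:** Positive constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $(p_a)$ unless stated otherwise. We give $\mathbb R^{\mathcal A}$ the inner product $\langle g,h\rangle=\sum_xp_xg(x)h(x)$ and its norm $|\cdot|$. As in [9], we use the functions
$$e_a(x)=\mathbf 1\{x=a\}/p_a-1 .$$
They have mean zero and satisfy $\sum_ap_ae_a=0$ and $e_a(b)=e_b(a)$. Also $\langle g,e_a\rangle=g(a)$ whenever $g$ has mean zero. The shift of a sequence is $(\tau g)(w)=g(w-1)$.

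A *scanner* reads $T$ from a given position, starting in state $0$. In state $j<m$ it awaits $S[j+1]$, and it moves to $j+1$ on reading that symbol. For the scanner started at position 1, let $j_t$ be its state after $t$ symbols and $L$ the time at which it reaches $m$. For $t\le L$ let $A_t=S[j_{t-1}+1]$ be the awaited symbol.

Then $P^\exists(w)=P(L\le w)$, and $L$ is a sum of independent geometric variables, with mean $\mu=\Theta(m)$ and variance $s^2=\Theta(m)$. If $\tilde L$ is an independent copy of $L$, the central limit theorem gives $D=\mathbf E[(\tilde L-L)_+]\sim s/\sqrt\pi$. In particular $D=\Theta(\sqrt m)$. By (1),
$$V\le2\mu D+2\sum_{w>\mu}(w-\mu)P(L>w)\le2\mu D+2s^2 ,$$
and $\sigma^2(w)\le2wP(L>w)$. So every ordering satisfies
$$\kappa(S)\le Cm,\qquad\max_w\sigma^2(w)\le Cm.\tag{2}$$

### 2.1 Analysis of $\sigma^2(w)$

Let $f_j$ and $F_j$ be the mass function and distribution function of the time needed to pass from state $j$ to state $m$. They depend only on the symbol counts of $S[j+1..m]$. Each geometric factor of the Fourier transform $\hat f_j(\theta)$ has squared modulus $(1+2(1-p_a)(1-\cos\theta)/p_a^2)^{-1}$. Hence $|\hat f_j(\theta)|\le e^{-c(m-j)\theta^2}$ on $[-\pi,\pi]$. For $j<m$, Fourier inversion and Parseval's identity give
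$$\|f_j\|_\infty\le C(m-j)^{-1/2},\quad\|f_j\|_2\le C(m-j)^{-1/4},\quad\|\tau f_j-f_j\|_2\le C(m-j)^{-3/4}.\tag{3}$$

We use the martingale decomposition that goes back to Gordin [6]. With $a=S[j+1]$, conditioning on the first symbol gives $F_j(x)=p_aF_{j+1}(x-1)+(1-p_a)F_j(x-1)$, and so
$$f_j(x)=p_a\big(F_{j+1}(x-1)-F_j(x-1)\big).$$
For $t\le w$, the martingale $P(L\le w\mid T[1..t])=F_{j_t}(w-t)$ therefore has increments $y_t(T[t])$, where $y_t=0$ for $t>L$ and
$$y_t=f_{j_{t-1}}(w-t+1)\,e_{A_t}=P(L=w\mid T[1..t-1])\,e_{A_t}\qquad(t\le L).\tag{4}$$

Expand each of the $n$ window indicators in this way, and group the increments by their position in $T$. Let $J_k$ be the state of a scanner that has read the $k$ symbols $T[1-k..0]$. All but $O(w)$ of the groups are shifted copies of $Y_w(T[1])$, where
$$Y_w=\sum_{k\ge0:\ J_k<m}f_{J_k}(w-k)\,e_{S[J_k+1]} .\tag{5}$$
The groups are bounded martingale differences, and $Y_w$ is independent of $T[1]$. We obtain the following formula.

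**Theorem 1** *For a memoryless source, every serial episode and every $w$, we have $\sigma^2(w)=\mathbf E|Y_w|^2$.*

Thus the variance is small when the weighted distribution of the symbols awaited by the scanners stays close to $(p_a)$.

### 2.2 A lower bound for every ordering

The vectors $e_{T[1-k]}$, $k\ge1$, are independent, with mean zero and expected squared norm $q-1$. By Bessel's inequality, the numbers $\alpha_k(w)=\mathbf E\langle Y_w,e_{T[1-k]}\rangle$ satisfy
$$\sum_{k\ge1}\alpha_k(w)^2\le(q-1)\sigma^2(w).\tag{6}$$
We show that they cannot all be small.

**A telescoping identity.** For $k\ge0$ define
$$\Gamma_k(w)=\mathbf E\Big[\mathbf 1\{L=w\}\sum_{t=1}^{L-k}e_{A_t}(A_{t+k})\Big].$$
We claim that for $k\ge1$
$$\alpha_k(w)=\Gamma_k(w)-\Gamma_{k-1}(w-1).\tag{7}$$

By stationarity, $\alpha_k(w)=\sum_{u\ge1}\mathbf E[y_u(T[u-k])]$. The terms with $u\le k$ vanish by independence, so (4) gives
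$$\alpha_k(w)=\sum_{t\ge1}\mathbf E\big[\mathbf 1\{t+k\le L=w\}\,e_{A_{t+k}}(T[t])\big].$$
Fix $t$, condition on $j_{t-1}=j<m$, and put $a=S[j+1]$. For $i\in\{j,j+1\}$ let $G_i\in\mathbb R^{\mathcal A}$ be the conditional expectation of $\mathbf 1\{t+k\le L=w\}e_{A_{t+k}}$ given also $j_t=i$. The function $G_j$ has mean zero, so the conditional value of the $t$-th term is
$$p_aG_{j+1}(a)+\sum_{x\ne a}p_xG_j(x)=\big[p_aG_{j+1}(a)+(1-p_a)G_j(a)\big]-G_j(a).$$
The bracket is the conditional expectation of $\mathbf 1\{t+k\le L=w\}e_{A_t}(A_{t+k})$. Shifting time by one step shows that $G_j(a)$ is the conditional expectation of $\mathbf 1\{t+k-1\le L=w-1\}e_{A_t}(A_{t+k-1})$. Averaging over $j$ and summing over $t$ proves (7).

**The terms $\sqrt m$ and $m/r$.** Let $\mathcal I$ be the set of integers within $2s$ of $\mu$, so that $P(L\in\mathcal I)\ge3/4$. Put $c_0=\min_ae_a(a)>0$ and $\ell=\lceil(y+2)s\rceil$. For every $k$, the Cauchy–Schwarz and Chebyshev inequalities give
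$$\sum_{w\in\mathcal I}|\Gamma_k(w+\ell)|\le C\,\mathbf E[L\,\mathbf 1\{L\ge\mu+ys\}]\le Cm/y .$$
Fix the constant $y$ so that this is at most $c_0m/4$. Let $V'$ be the sum of $\sigma^2(w)$ over the $O(\sqrt m)$ sizes with $|w-\mu|\le2s+\ell$.

Suppose $S$ has $r$ maximal runs. Then so does $A_1\ldots A_L$, and for all but at most $kr$ indices $t\le L$, the indices $t$ and $t+k$ lie in the same run. Since $e_a(b)\ge-1$, for a small constant $\varepsilon>0$ and all $k\le\varepsilon m/r$ we have
$$\sum_{t=1}^{L-k}e_{A_t}(A_{t+k})\ge c_0(m-kr)-kr\ge\tfrac23c_0m .$$
For such $k$ it follows that $\sum_{w\in\mathcal I}\Gamma_k(w)\ge c_0m/2$. By (7),
$$\sum_{w\in\mathcal I}\sum_{i=1}^{\ell}\alpha_{k+i}(w+i)=\sum_{w\in\mathcal I}\big(\Gamma_{k+\ell}(w+\ell)-\Gamma_k(w)\big)\le-\frac{c_0m}4 .$$
The left side has $O(m)$ terms, with distinct index pairs, so their squares sum to at least $cm$. Apply this to every multiple $k$ of $\ell$ in $[0,\varepsilon m/r]$. The resulting ranges of lags are disjoint, and (6) yields
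$$V'\ge c\,(m+m^{3/2}/r).\tag{8}$$

**The term $m\chi^2$.** This step follows the idea of [9, Lemma 3.9]. Let $Q=\sum_{t\le L}e_{A_t}$. By (4), $\mathbf EY_w=\mathbf E[\mathbf 1\{L=w\}Q]$. The vector $Q$ is a sum of $m$ independent terms, one for each state, and $\mathbf E|Q-\mathbf EQ|^2\le Cm$. Moreover $|\mathbf EQ|=\mu|\sum_a\nu_ae_a|=\mu\chi$. Hence
$$\sqrt{|\mathcal I|V'}\ge\Big|\sum_{w\in\mathcal I}\mathbf EY_w\Big|\ge\tfrac34\mu\chi-C\sqrt m .$$
Together with $V'\ge cm$, this gives $V'\ge cm^{3/2}\chi^2$.

**The term $r^2/m$.** Each change of symbol contributes at least 1 to $\sum_{t\le L}e_{A_t}(A_t)-\sum_{t<L}e_{A_t}(A_{t+1})$, and no index contributes a negative amount. Also $0\le\Gamma_0(w)\le C\sqrt m$ on $\mathcal I$ by (3). So (6) and (7) give
$$\sqrt{(q-1)|\mathcal I|V'}\ge\sum_{w\in\mathcal I}\big(\Gamma_0(w-1)-\Gamma_1(w)\big)\ge\tfrac34(r-1)-C\sqrt m .$$
Together with $V'\ge cm$, this gives $V'\ge cr^2/\sqrt m$.

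Both $\kappa(S)$ and $\max_w\sigma^2(w)$ are at least $cV'/\sqrt m$. Combining (8) with the last two bounds proves the next theorem.

**Theorem 2** *For a fixed memoryless source and every serial episode $S$ of length $m$ with $r$ maximal runs, both $\kappa(S)$ and $\max_w\sigma^2(w)$ are at least*
$$c\Big(\sqrt m+m\chi^2+\frac mr+\frac{r^2}m\Big).$$

### 2.3 Construction of an ordering with small variance

We now match the first two terms of Theorem 2. By (2) we may assume that $m$ is large and that $\chi\le\frac12\min_a\sqrt{p_a}$. Then $|\nu_a/p_a-1|\le\chi/\sqrt{p_a}\le1/2$ for all $a$.

The ordering is built as follows.

- Let $h_a$ be the largest integer with $h_a(3h_a+1)/2\le m_a$.
- For each $a$ form the *pieces* $a^{h_a+1},a^{h_a+2},\ldots,a^{2h_a}$.
- Concatenate all $K=\sum_ah_a$ pieces in uniformly random order, independently of $T$.
- Append the $O(\sqrt m)$ unused symbols in a fixed order.

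Since $m_a=\mu p_a\nu_a$, we have $h_a=\Theta(\sqrt m)$. More precisely, with $\Lambda=\sqrt{2\mu/3}$,
$$h_a=p_a\Lambda+O(\chi\sqrt m+1).\tag{9}$$

Number the pieces $K,K-1,\ldots,1$ from left to right, and let $b_i$ be the total length of those before piece $i$. For $i\ge2$, every state $j$ whose awaited position lies in piece $i$ satisfies
$$m-j\ge c\,i\sqrt m.\tag{10}$$

For a random sequence $X=(X_w)$ in $\mathbb R^{\mathcal A}$ put $\|X\|_H^2=\mathbf E\sum_w|X_w|^2$, averaging over both $T$ and the shuffle. By Theorem 1, $\mathbf EV=\|Y\|_H^2$. Split (5) as
$$Y=X^{\rm end}+\sum_{i=2}^KX^i ,$$
where $X^i$ collects the scanners whose awaited position lies in piece $i$.

**Counting scanners.** For a word $U$ let $B(U)$ be the least $k$ such that $U$ is a subsequence of $T[1-k..0]$. Then $J_k\ge j$ if and only if $k\ge B(S[1..j])$. Reading $T$ backwards shows that $B(U)$ is a sum of independent geometric variables, one for each symbol of $U$. Its fourth central moment is therefore $O(|U|^2)$. So for fixed words with $|U|\le m$ and $|U'|=O(\sqrt m)$,
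$$\mathbf E\big[(B(UU')-B(U))^4\big]\le Cm^2.\tag{11}$$
In particular $X^{\rm end}$ has $M=B(S)-B(S[1..b_1])$ terms, each of bounded norm, and $\|X^{\rm end}\|_H\le C\sqrt m$.

Let $N_a(u)$ be the number of symbols $a$ in $T[1-u..0]$. Put
$$u^*=\max_aB(a^{2h_a}),\qquad Z=m^{1/4}+\max_a\max_{u\le u^*}|N_a(u)-p_au| .$$
Each $N_a(u)-p_au$ is a martingale in $u$ with increments bounded by 1, and $u^*$ is a stopping time. Burkholder's inequality [8] bounds the fourth moment of the maximum of a martingale by a constant times the second moment of its quadratic variation. Hence $\mathbf EZ^4\le Cm+C\,\mathbf E[(u^*)^2]\le Cm$.

Fix $i\ge2$. For a scanner with $J_k\ge b_i$, let $u_k$ be the number of symbols it has read since reaching state $b_i$. Let $\mathcal K_i$ be the set of such $k$ with $u_k<u^*$, and let $M_i=|\mathcal K_i|$. Every $k\in\mathcal K_i$ satisfies
$$B(S[1..b_i])\le k<B(S[1..b_i]a^{2h_a})$$
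for some $a$. Thus (11) gives $\mathbf E[M_i^4\mid\text{shuffle}]\le Cm^2$.

**Replacing the weights.** If piece $i$ is $a^l$, then
$$X^i=\sum_{k\in\mathcal K_i}\mathbf 1\{N_a(u_k)<l\}\,(\tau^kf_{b_i+N_a(u_k)})\,e_a .$$
We replace each weight by its value when the scanner entered the piece:
$$\tilde X^i=\sum_{k\in\mathcal K_i}\mathbf 1\{N_a(u_k)<l\}\,(\tau^{k-u_k}f_{b_i})\,e_a .$$
For $N=N_a(u_k)<l$, the function $f_{b_i}$ is the average of $\tau^Gf_{b_i+N}$ over an auxiliary sum $G$ of $N$ independent geometric variables with parameter $p_a$. The average of $|G-u_k|$ is at most $|N/p_a-u_k|+C\sqrt N\le CZ$. By (3) and (10),
$$\|\tau^{u_k}f_{b_i+N}-f_{b_i}\|_2\le CZ\,(i\sqrt m)^{-3/4},\qquad\|f_{b_i}\|_2\le C(i\sqrt m)^{-1/4}.$$
The moment bounds for $M_i$ and $Z$ now give
$$\|X^i-\tilde X^i\|_H\le Cm^{3/8}i^{-3/4},\qquad\|\tilde X^i\|_H\le Cm^{3/8}i^{-1/4}.\tag{12}$$

**The conditional mean.** Let $\mathcal G_i$ be generated by $T$ and the pieces before piece $i$. It determines $\mathcal K_i$, the numbers $u_k$, and the set $\mathcal R_i$ of the $i$ remaining pieces. It also determines $f_{b_i}$, because the total symbol counts are fixed. Let $\beta_{i,a}(N)$ be the fraction of $\mathcal R_i$ consisting of pieces $a^l$ with $l>N$. Piece $i$ is uniform on $\mathcal R_i$, so
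$$\mathbf E[\tilde X^i\mid\mathcal G_i]=\sum_{k\in\mathcal K_i}(\tau^{k-u_k}f_{b_i})\sum_a\beta_{i,a}(N_a(u_k))\,e_a .\tag{13}$$

We first show that $\Delta_i=\max_{a,N}|\beta_{i,a}(N)-\beta_{K,a}(N)|$ satisfies $\mathbf E\Delta_i^2\le C/i$. List the pieces by symbol and then by length. Let $\zeta_x$ be the number of the first $x$ that belong to $\mathcal R_i$, minus $xi/K$. Then $\mathbf E\zeta_x^2\le i$. The conditional mean of $\zeta_{x+1}-\zeta_x$ is $-\zeta_x/(K-x)$, so $\zeta_x/(K-x)$ is a martingale, as in [11]. Doob's inequality gives $\mathbf E\max_{x\le K/2}\zeta_x^2\le Ci$, and reversing the list handles $x\ge K/2$. Each $i(\beta_{i,a}(N)-\beta_{K,a}(N))$ is a difference of two values of $\zeta$, which proves the bound.

Next, $K\beta_{K,a}(N)=\psi(h_a,N)$, where $\psi(h,N)=\min\{h,(2h-N)_+\}$ is Lipschitz and homogeneous of degree one. For $u<u^*$, (9) gives
$$\psi(h_a,N_a(u))=p_a\,\psi(\Lambda,u)+O(\chi\sqrt m+Z).$$
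The main terms cancel in (13), because $\sum_ap_ae_a=0$. The inner sum in (13) therefore has norm $O(\Delta_i+\chi+Z/\sqrt m)$. Since $\Delta_i$ depends only on the shuffle and $m^{-1/4}\le Ci^{-1/2}$, we obtain
$$\big\|\mathbf E[\tilde X^i\mid\mathcal G_i]\big\|_H\le Cm^{3/8}i^{-1/4}\,(i^{-1/2}+\chi).\tag{14}$$

**Summation.** The terms $\tilde X^i-\mathbf E[\tilde X^i\mid\mathcal G_i]$ are martingale differences, hence orthogonal. As $K=\Theta(\sqrt m)$, (12) and (14) yield
$$\Big\|\sum_{i=2}^KX^i\Big\|_H\le Cm^{3/8}\Big[\sum_ii^{-3/4}+\Big(\sum_ii^{-1/2}\Big)^{1/2}+\chi\sum_ii^{-1/4}\Big]\le C(m^{1/2}+m^{3/4}\chi).\tag{15}$$
Hence $\mathbf EV\le C(m+m^{3/2}\chi^2)$.

**All window sizes at once.** Replace the $\ell^2$ norm by the shift-invariant Hilbert norm
$$\|g\|_*^2=\int_{-\pi}^{\pi}|\hat g(\theta)|^2\,(|\theta|+m^{-1/2})\,d\theta .$$
By Cauchy–Schwarz, $\|g\|_\infty^2\le C\|g\|_*^2\log m$. The bound on $\hat f_j$ gives $\|f_j\|_*\le C(m-j)^{-1/2}$ and $\|\tau f_j-f_j\|_*\le C(m-j)^{-1}$. In this norm the bounds (12) and (14) are therefore multiplied by $(i\sqrt m)^{-1/4}$, and the right side of (15) becomes $C(m^{1/4}\log m+m^{1/2}\chi)$.

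For $X^{\rm end}$ we use $f_j(x)\le Cx^{-1/2}$ for $x\ge1$. This follows from (3) if $x\le2(m-j)/\min_ap_a$, and from Chebyshev's inequality otherwise. The $M$ terms have distinct $k$, so $\max_w|X_w^{\rm end}|^2\le CM$, and $\mathbf EM\le C\sqrt m$. Altogether
$$\mathbf E\max_w|Y_w|^2\le C(\sqrt m\log^3m+m\chi^2\log m).$$

By Markov's inequality, one shuffle satisfies both estimates. With Theorem 2 this gives our main result.

**Theorem 3** *For a fixed memoryless source and any symbol counts $(m_a)$ with $m\ge2$, the minimum over all orderings satisfies*
$$\min_S\kappa(S)=\Theta(\sqrt m+m\chi^2).$$
*Some ordering attains this order and also has*
$$\sigma^2(w)\le C(\sqrt m\log^3m+m\chi^2\log m)\quad\text{for every }w .$$

### 2.4 The variance for a typical ordering

Now let $m\to\infty$ with $m_a/m\to\xi_a>0$ for all $a$. Constants in this subsection may also depend on $\xi$.

Two scanners that are far apart in $S$ still read the same text. They are described by a Markov chain on $\mathcal A^2$: draw a symbol $x$ from $p$, and replace each coordinate equal to $x$ by an independent draw from $\xi$. The chain is irreducible, since it can reach the diagonal in one step and any state from there. Let $\lambda$ be its stationary law, and put
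$$\gamma=\sum_{a,b}\lambda(a,b)e_a(b)=\sum_a\frac{\lambda(a,a)}{p_a}-1,\qquad\rho=\gamma\lim_{m\to\infty}\frac{\mu}{s^2}.\tag{16}$$

Fix a small $\delta>0$ and let $\ell=\lfloor\delta m\rfloor$. Call two states $j,j'\le m-\ell$ *separated* if $|j-j'|\ge\ell$. Run two scanners from separated states on the same $\ell$ symbols, with awaited symbols $A_t$ and $A'_t$, and put
$$\eta=\frac1\ell\sum_{t=1}^\ell e_{A_t}(A_t')-\gamma .$$
The scanners use disjoint parts of $S$. So if the symbols of $S$ are independent with law $\xi$, then $(A_t,A'_t)$ is the chain above. Averages along a finite irreducible chain deviate from their stationary mean by a fixed amount with exponentially small probability [5, Section 3.1]. Thus $P(|\eta|>\delta)\le e^{-c_\delta m}$ for some $c_\delta>0$ and all large $m$.

Conditioning $S$ on the counts $(m_a)$ produces a uniformly random ordering, and multiplies probabilities by at most $e^{o(m)}$. Apply Markov's inequality and a union bound over at most $m^2$ pairs. With probability tending to 1, the ordering satisfies
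$$\mathbf E[\,|\eta|\mid S\,]\le C\delta\quad\text{for all separated pairs.}\tag{17}$$
This remains true if $\delta\to0$ slowly enough. Fix a sequence of orderings satisfying (17) with such a $\delta$.

Start scanners at positions $1$ and $d+1$, where $d/\mu\to u\in(0,1)$, and let $L,L'$ be their running times. We have
$$L-\mu=-\sum_{t\le L}e_{A_t}(T[t]),$$
and likewise for $L'$. These are martingales with bounded increments. The conditional variances of the first sum to $\sum_{t\le L}e_{A_t}(A_t)$, which has mean $s^2$ and variance $O(m)$, and the same holds for the second. Their conditional covariances sum to $\sum_te_{A_t}(A'_t)$, taken over the steps at which both scanners are active.

By Kolmogorov's inequality, with probability tending to 1 each scanner reaches every state within $o(m)$ steps of its expected time. For fixed $\varepsilon>0$, the two states are then separated throughout $d\le t\le(1-\varepsilon)\mu$. Cut this interval into blocks of length $\ell$, and apply (17) and the Markov property at the start of each block. The other active steps contribute $O(\varepsilon m+\ell+|L-\mu|)$. Letting $\varepsilon\to0$, the sum of the covariances divided by $\mu$ tends to $\gamma(1-u)$ in probability.

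A martingale with bounded increments, divided by $s\to\infty$, is asymptotically normal if its summed conditional variances divided by $s^2$ converge in probability to a constant [8, Chapter 3]. Apply this to linear combinations of the two martingales, stopped at time $3\mu$, by which both have finished with probability tending to 1. It follows that $(L-\mu,L'-\mu)/s$ converges to a standard normal pair with correlation $\rho(1-u)$.

Let $\Phi$ be the standard normal distribution function. Let $\Phi_z(x)$ be the probability that two standard normal variables with correlation $z$ are both at most $x$. The variance $\sigma^2(w)$ is the sum of the covariances of window indicators at lags $|d|<w$. So if $(w-\mu)/s\to x$, bounded convergence gives
$$\frac{\sigma^2(w)}\mu\to2\int_0^1\big[\Phi_{\rho u}(x)-\Phi(x)^2\big]\,du.\tag{18}$$

By (1) and the fourth central moment of $L$, the left side is at most $C(1+|x|)^{-3}$ at $x=(w-\mu)/s$. We may therefore sum over $w$ by dominated convergence. The maximum of a standard normal pair with correlation $z$ has mean $\sqrt{(1-z)/\pi}$, so
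$$\int\big[\Phi_z(x)-\Phi(x)^2\big]dx=\frac{1-\sqrt{1-z}}{\sqrt\pi}.$$
Since $D\sim s/\sqrt\pi$,
$$\frac{\kappa(S)}\mu\to2\int_0^1\big(1-\sqrt{1-\rho u}\,\big)\,du .\tag{19}$$

Finally, at most $\sum_{r\le\varepsilon m}\binom mrq^r$ words have at most $\varepsilon m$ runs. For small $\varepsilon$ this is a vanishing fraction of the number of orderings. The term $r^2/m$ in Theorem 2 then shows that the limit (19) is positive, which forces $\rho>0$. We have proved the following.

**Theorem 4** *Fix a memoryless source, let $m_a/m\to\xi_a>0$ for all $a$, and let $S$ be a uniformly random ordering. The constant $\rho$ in (16) is positive, and in probability*
$$\frac{\kappa(S)}{\mu}\to2-\frac4{3\rho}\Big(1-(1-\rho)^{3/2}\Big).$$
*If $(w-\mu)/s\to x\in\mathbb R$, then (18) also holds in probability.*

## 3 Examples

The numbers in this section are computed from formulas. We report no experiments on data.

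### 3.1 The uniform source

Order matters already for short episodes. For a fair binary source and $w=3$, both $aab$ and $aba$ have $P^\exists(3)=1/8$, but their values of $\sigma^2(3)$ are $3/64$ and $7/64$.

Now take $p_a=\xi_a=1/q$. The chain of Section 2.4 leaves the diagonal with probability $(q-1)/q^2$ and enters it with probability $2/q^2$. The diagonal thus has stationary mass $2/(q+1)$. Since $s^2/\mu=q-1$, (16) gives
$$\rho=\frac1{q+1}.$$
Bound (1), pooled over $w$, corresponds to $\kappa\sim2\mu$. Table 1 compares it with Theorem 4.

| $q$ | Limit of $\kappa/\mu$, typical ordering | Factor by which (1) overestimates |
|---|---|---|
| 2 | 0.177 | 11.3 |
| 4 | 0.104 | 19.3 |
| 35 | 0.0140 | 143 |

Table 1: Limits as $m\to\infty$ for a uniform source. The experiments of [2] use an alphabet of size 35.

With equal symbol counts $\chi=0$, and for the ordering of Theorem 3 the overestimate grows like $\sqrt m$.

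For the uniform source we can also identify the largest variance. Take two windows at lag $0<d<w$ and condition on their non-overlapping parts. The overlap must then contain a certain suffix of $S$ for the first window, and a certain prefix for the second. The joint law of the two lengths does not depend on $S$. The overlap contains a given word of length $i$ with probability $P(\mathrm{Bin}(w-d,1/q)\ge i)$. Both events occur with at most the smaller of their probabilities, with equality when $S=a^m$.

Hence $a^m$ maximizes $\sigma^2(w)$ among all episodes of length $m$, for every $w$. Its scanners all await the same symbol, so the derivation of (19) applies with $\rho=1$ and gives $\kappa(a^m)\sim2\mu/3$.

### 3.2 A biased source

Let $p_a=1/3$ and $p_b=2/3$. If the episode contains $a$ and $b$ in the ratio $1:2$, as the source does, then $\chi^2=1/8$ and every ordering has $\kappa=\Theta(m)$. If the ratio is $1:4$, then $\chi=0$. Almost all orderings still have $\kappa=\Theta(m)$, but the best have $\kappa=\Theta(\sqrt m)$.

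## 4 Conclusions

Orderings of the same events have the same expected frequency, yet their pooled variances can differ by a factor of order $\sqrt m$, and by no more. For a fixed memoryless source we determined the order of the minimum for all symbol counts. When the symbol proportions have positive limits, we also found the asymptotic value for almost all orderings.

For $\chi=O(m^{-1/4})$, our bounds place $\min_S\max_w\sigma^2(w)$ between $c\sqrt m$ and $C\sqrt m\log^3m$. We do not know whether the logarithms are needed. We have not determined the minimum at one prescribed window size, nor treated Markov sources, for which the mean itself depends on the ordering. The coupled scanners of Section 2.4 resemble the particle system that Bukh and Cox [3] analyze for periodic words, and their fluctuations may repay a similar study.

## References

[1] A. Alhakim (2026), Overlapping window tests for correlation and trend, arXiv:2607.13173.

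[2] M. Atallah, R. Gwadera, and W. Szpankowski (2004), Detection of significant sets of episodes in event sequences, *Fourth IEEE International Conference on Data Mining*.

[3] B. Bukh and C. Cox (2022), Periodic words, common subsequences and frogs, *Annals of Applied Probability*, 32.

[4] D. Burkholder (1973), Distribution function inequalities for martingales, *Annals of Probability*, 1, 19–42.

[5] A. Dembo and O. Zeitouni (1998), *Large Deviations Techniques and Applications*, second edition, Springer, New York.

[6] M. Gordin (1969), The central limit theorem for stationary processes, *Soviet Mathematics Doklady*, 10, 1174–1176.

[7] R. Gwadera, M. Atallah, and W. Szpankowski (2003), Reliable detection of episodes in event sequences, *Third IEEE International Conference on Data Mining*, 67–74.

[8] P. Hall and C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press, New York.

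[9] S. Janson and W. Szpankowski (2021), Hidden words statistics for large patterns, *Electronic Journal of Combinatorics*, 28. Lemma numbering follows arXiv:2003.09584.

[10] H. Mannila, H. Toivonen, and A. Verkamo (1997), Discovery of frequent episodes in event sequences, *Data Mining and Knowledge Discovery*, 1(3).

[11] R. Serfling (1974), Probability inequalities for the sum in sampling without replacement, *Annals of Statistics*, 2, 39–48.

[12] N. Tatti (2014), Discovering episodes with compact minimal windows, *Data Mining and Knowledge Discovery*, 28; arXiv:1904.07974.
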